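\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,fullpage,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the worst-case accuracy of computational methods\\ on configurations of the online bin stretching game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower and upper bounds for online bin stretching are computed by solving finite games with granularity $g$. Lhomme, Catusse and Brauner proved that, for a fixed number $m$ of bins, both bounds are within $O(g^{-1/2})$ of the optimal stretching factor. The same accuracy holds at every configuration of the game. This paper shows that, as a guarantee over all configurations and all fixed $m$, the exponent $1/2$ is optimal. For every $m\geq 5$ and every large $g$, we construct for each method a configuration at which its error is $\Omega(g^{-1/2-1/(4k+2)})$, where $k=\lfloor (m-1)/4\rfloor$. These configurations depend on $g$, and the exact speed of convergence from empty bins remains open.
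\end{abstract}

\section{Online bin stretching and the accuracy of computational methods}

In online bin stretching \cite{AR}, items arrive one at a time and each must be assigned at once to one of $m$ bins. The input is promised to fit into $m$ bins of unit size, and the aim is to keep the largest load small. The best load that a deterministic algorithm can guarantee is the optimal \emph{stretching factor} $v^*$. It is at least $4/3$ for $m\geq2$ \cite{AR}, and below $1.495$ for large $m$ \cite{BLSSS}.

For small $m$, sharper bounds have been obtained by min-max searches in finite games. Restricting sizes to multiples of $1/g$ gives lower bounds \cite{GBK,BS,LRCB}, and replacing sizes by intervals of length $1/g$ gives upper bounds \cite{Lie}. Lhomme, Catusse and Brauner \cite{LCB} proved that both methods converge to $v^*$, with error $O(g^{-1/2})$ for fixed $m$. Theirs is the closest work to the present one. Schemes that approximate optimal competitive ratios in online scheduling were developed earlier \cite{LMMW,MW,CYZ}, with other discretizations.

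The grid has step $1/g$, so one may suspect that the square root comes only from the proof. To our knowledge, no example excluded an error of order $1/g$. Such an example is hard to look for at the root of the game tree, where the exact value is unknown. However, the argument of \cite{LCB} is a move-by-move simulation, and a simulation of this kind works from every node of the tree (Proposition~\ref{prop:upper}). Guarantees at inner nodes are also what one needs in order to prune a fine search with the results of a coarse one.

We show that, at inner nodes, the square root cannot be improved by any power of $g$ independent of $m$. For both methods, the worst error is $\Omega(g^{-2/3})$ with five bins and $\Omega(g^{-3/5})$ with nine bins, and the exponent tends to $-1/2$ as bins are added. When $m$ is large enough, the examples exist around any prescribed stretching factor in $(1,3/2)$.

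\subsection{The lower bound method at a configuration}

From now on, sizes are multiplied by $g$. Following \cite{LRCB}, a \emph{configuration} $C$ is a multiset of positive integer items that fits into $m$ bins of size $g$, together with an assignment of these items to the $m$ bins of the algorithm. From $C$, the adversary may send any sequence that, together with the items of $C$, still fits into $m$ bins of size $g$. The score is the largest final load.

Let $V(C)$ be the min-max value when the new items have real sizes, and $L(C)$ the min-max value when they have integer sizes. Thus $V(C)$ is the true value, and $L(C)$ is the value found by the lower bound method. For empty bins, $V(C)=gv^*$.

\subsection{The upper bound method at a configuration}

We use the game of Lieskovsk\'y \cite{Lie} as formulated in \cite{LCB}, with granularity $g+1$. Items and loads are represented by nonnegative integers called \emph{classes}. The adversary announces a class $y$, and the algorithm chooses a bin. The adversary then increases the class of that bin by $y$ or by $y+1$. The second choice is an \emph{overflow}, and it is compulsory when $y=0$. The item classes must fit into $m$ bins of size $g$, and the bin classes must sum to at most $m(g+1)-1$. The score is one more than the largest bin class.

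Reading sizes as classes, a configuration $C$ is a state of this game in which no overflow has occurred. Let $U(C)$ be its min-max value. On the scale of stretching factors, the \emph{errors} of the two methods at $C$ are $(V(C)-L(C))/g$ and $(U(C)-V(C))/g$.

\section{Worst-case accuracy}

The number of bins $m$ is fixed throughout. Implicit constants depend only on $m$ and on the number $\alpha$ below.

\begin{theorem}\label{thm:main}
Let $m\geq5$, $k=\lfloor (m-1)/4\rfloor$ and $1<\alpha<1+\frac12(1-\frac1m)^2$. For every sufficiently large $g$, there are configurations $C_1,C_2$ and integers $T=\alpha g+O(1)$ and $\varepsilon=\Omega(g^{k/(2k+1)})$ such that
\[
L(C_1)\leq T-\varepsilon,\quad V(C_1)\geq T,
\qquad\text{and}\qquad
V(C_2)\leq T-\varepsilon,\quad U(C_2)\geq T.
\]
\end{theorem}

\noindent\textit{Idea of the proof}: Rounding errors can only add up if the adversary has to send many small items of a precise size. Every bin will have room $\Omega(g)$ below the load $T$, so we must also stop the algorithm from putting these items wherever it likes. This is done through threats of large items. The items already present are chosen so that, among sequences of $m$ large items, only a prescribed family remains feasible.

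Under these threats, the algorithm can dispose of any small item whose size is not close to a certain number $s$. Items of size close to $s$ go into special bins, called counters. The algorithm wins if the load of a counter lands strictly between two consecutive points of an arithmetic progression, away from both. In $C_1$ the progression has step $s+\frac12$, so a real adversary can keep every counter on it. An integer adversary deviates from this step with every item. The algorithm sorts the deviations by sign and order of magnitude, so that they add up in one counter without reaching a whole step. In $C_2$ the counters have steps $s$ and $s+1$, and only overflows can match both.

\medskip
\noindent\textbf{Definitions and notations:}
\begin{itemize}
\item Let $K=m-1$, and let $q\geq2$ be an integer to be chosen later. Set
\[
\varepsilon=q^k,\qquad \delta=2m\varepsilon,\qquad s=100m^2q^{k+1}.
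\]
\item The bins are numbered $0,\dots,K$. Bins $2,4,\dots,4k$ are the \emph{counters}, and bin $j-1$ is the \emph{partner} of counter $j$. A \emph{group} is a counter with its partner, or a single bin $j>4k$. Groups are ordered by their indices.
\item The counters are labelled bijectively by the pairs $(i,\pm)$ with $1\leq i\leq k$. A counter $j$ labelled $(i,\pm)$ has a length $n_j=4mq^{k+1-i}$ and a step $z_j=z^\pm$, where
\[
z^+=z^-=s+\tfrac12\ \text{ for }C_1,\qquad z^+=s,\quad z^-=s+1\ \text{ for }C_2.
\]
For the other bins, $n_j=z_j=0$. Each $n_jz_j$ is an integer.
\item The successive scales of the construction are
\[
A=s+1+\sum_j n_jz_j,\qquad \Gamma=4mA,\qquad M=2m\Gamma,\qquad H=2mM,\qquad \Lambda=mH.
\]
All of them are $O(q^{2k+1})$.
\item For $1\leq j\leq K$, let
\[
p_j=H-j\Gamma,\quad b_j=p_j+n_jz_j,\quad
\lambda_j=\begin{cases}p_{j+1}-s&\text{if $j$ is a partner,}\\ p_j-s&\text{otherwise,}\end{cases}
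\quad x_j=(m-j)M,\quad t_j=\lambda_j-x_j.
\]
Let $\rho=s+1+\sum_{j=1}^K b_j$, so that $\rho\leq\Lambda$. A counter and its partner have the same $\lambda$, and
\[
H\geq\lambda_1\geq\dots\geq\lambda_K\geq H-m\Gamma,\qquad M=x_K<\dots<x_1<t_1<\dots<t_K.
\]
\item A vector with sorted entries $c_1\leq\dots\leq c_m$ may have the following \emph{types}:
\[
\begin{array}{lll}
\mathsf N: & c_1\leq0; &\\
\mathsf G_l: & c_1\leq x_l\ \text{ and }\ c_2\leq t_l & (1\leq l\leq K);\\
\mathsf S_j: & c_1\leq\Gamma\ \text{ and }\ c_{m+1-j}\leq p_j-s & (j\text{ a counter}).
\end{array}
\]
Each type is preserved by decreasing entries, and also by increasing the largest entry.
\item Let $X=\{iA,\ iA-s: i=1,\dots,H/A\}$. It contains all the bounds that appear in the types $\mathsf G_l$ and $\mathsf S_j$. The family $\mathcal F$ consists of the vector
\[
c^*=(0,\,b_K,\dots,b_2,\,b_1+s+1)
\]
and of all sorted vectors of sum $\rho$ that have a type $\mathsf G_l$ or $\mathsf S_j$ and whose $m-1$ smallest entries lie in $X$. Every member of $\mathcal F$ is a nonnegative integer vector of sum $\rho$, and has a type. Since $H/A=16m^3$, the size of $\mathcal F$ is bounded in terms of $m$ alone.
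\end{itemize}

The proof has three steps: building the configurations, giving a strategy to the adversary, and giving a strategy to the algorithm. The \emph{room} of a bin of the algorithm is $T$ minus its load. The \emph{gaps} of an offline packing are the free spaces that it leaves in $m$ bins of size $g$.

\begin{lemma}\label{lem:config}
There is a constant $\kappa>0$ such that, if $g$ is large and $\Lambda\leq\kappa g$, then there are integers $h\geq5\Lambda$ and $T=\alpha g+O(1)$, depending only on $m,\alpha,g$, and a configuration with the following properties.
\begin{enumerate}[(i)]
\item Bin $0$ has room $h+s$, and bin $j\geq1$ has room $2h+b_j$.
\item For each $c\in\mathcal F$, some offline packing has gaps $h+c_1,\dots,h+c_m$.
\item In every offline packing, all gaps are at most $3h/2$. If they are all at least $h-\Lambda$, then, up to order, they are as in (ii).
\end{enumerate}
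\end{lemma}

\begin{proof}
Let $N=|\mathcal F|$. Consider real arrays indexed by $\{0,\dots,K\}^{N+1}$, with directions numbered $0,\dots,N$. A \emph{slice} is a set of cells obtained by fixing one coordinate. Let $E$ be the affine space of arrays whose slice sums are $K+\frac1m,\frac1m,\dots,\frac1m$ in direction $0$, and are all $1$ in every other direction. It contains a positive array, namely a suitably normalized product of these sums.

Suppose that the sum over a set $S$ of cells is constant on $E$. The indicator of $S$ is then a linear combination of indicators of slices, that is, a sum of functions of one coordinate each. If two of these functions were nonconstant, the sum would take at least three values. Hence $S$ is a union of parallel slices. Such a union has sum $1$ only if it is a single slice in a direction other than $0$. For any other set, the arrays giving it sum $1$ therefore lie in a proper affine subspace of $E$. Choosing a positive array outside these finitely many subspaces, we obtain $w\in E$ and $\eta>0$ such that
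\begin{equation}\label{eq:generic}
\text{every set whose $w$-sum is within $\eta$ of $1$ is a slice in a direction other than $0$.}
\end{equation}
As $N$ is bounded, $\eta$ and the entries of $w$ are bounded below in terms of $m$.

Choose $h\equiv-1\pmod m$ with $h=(\alpha-1)gm/K+O(1)$, and set
\[
T=g+\frac{Kh-1}{m},\qquad \theta=\lfloor h/K\rfloor,\qquad B=g-h-\theta.
\]
These are integers, and $T=\alpha g+O(1)$. The condition on $\alpha$ gives $B\geq g/2+\Omega(g)$.

Associate the directions $1,\dots,N$ with the members of $\mathcal F$. We want an integer array with slice sums $\theta-c_1,\dots,\theta-c_m$ in the direction of $c$. In direction $0$, we want the sum $T-B-h-s$ for slice $0$, and $T-B-2h-b_j$ for slice $j\geq1$. In every direction these numbers total $m\theta-\rho$, and they differ by $O(\Lambda)$ from the slice sums of $\theta w$.

Round $\theta w$ down, and correct the total in the cell $(0,\dots,0)$. Then correct each slice not containing this cell by a transfer between $(0,\dots,0)$ and the cell of that slice whose other coordinates are zero. Such a transfer changes no sum in another direction. The resulting array has the required sums and differs entrywise by $O(\Lambda)$ from $\theta w$. If $\kappa$ is small, it is positive and $h\geq5\Lambda$.

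The configuration has $m$ items of size $B$ and one item for each entry of the array. Bin $j$ holds one item $B$ and slice $j$ of direction $0$, which gives (i). Packing along the other directions gives (ii).

In any offline packing, each bin holds exactly one item $B$, so each gap is at most $h+\theta\leq3h/2$. The gaps total $mh+\rho$. If none is below $h-\Lambda$, the array items of each bin thus total $\theta+O(\Lambda)$. For small $\kappa$, (\ref{eq:generic}) shows that they form a slice in a direction other than $0$. Disjoint slices are parallel, and (iii) follows.
\end{proof}

Let $C_1$ and $C_2$ be the configurations given by Lemma~\ref{lem:config} for the two choices of steps. In both strategies below, bin $0$ is \emph{started} from the outset, and every other bin is \emph{fresh} until a designated item starts it. We write the room of a fresh bin as $2h+\beta_j$ and call $\beta_j$ its \emph{budget}. We write the room of a started bin as $h+f_j$ and call $f_j$ its \emph{margin}. Initially $\beta_j=b_j$ and $f_0=s$. An item of size $h+\zeta$ has \emph{offset} $\zeta$. If it starts bin $j$, it leaves the margin $\beta_j-\zeta$.

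\begin{lemma}\label{lem:adv}
$V(C_1)\geq T$ and $U(C_2)\geq T$.
\end{lemma}

\begin{proof}
The adversary begins with \emph{probes}. From $C_1$, a probe has size $s+\frac12$. From $C_2$, it has class $s$ and overflows exactly when it is placed in a counter of sign $-$; its size will mean the increase of the bin class. In both cases, a probe placed in counter $j$ has size $z_j$. From $C_2$, all later items are integers and are sent without overflow. In both games, it is therefore enough to check that the sizes sent fit into the gaps of an offline packing. We may assume that the algorithm avoids the load $T$ as long as it can, since otherwise the adversary wins with a prefix of one of the sequences below.

Probes are sent until some bin $j$ receives its $(n_j+1)$-th probe, called the \emph{stray} probe. At this point $|\beta_j-p_j|\leq A$ for all $j\geq1$, and $-1\leq f_0\leq s$. The adversary then sends $K$ items with offsets in $[t_1,H]$, while keeping all margins at most $x_1<t_1$. Each of these items must therefore start a fresh bin. Finally it sends an item whose offset is the largest margin, which forces a load of at least $T$. The $K$ offsets are chosen by the following routines.

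\smallskip
\textbf{Attack at level $l$.} This routine applies when fewer than $l$ fresh bins have budget above $\lambda_l$, some fresh bin has budget at most $\lambda_l$, and all margins are at most $x_l$. Send the offset $t_l$.
\begin{itemize}
\item If it goes to a bin of budget at most $\lambda_l$, send the offset $H-x_l$ until no bin is fresh. All margins are then at most $x_l$, so the vector of the $m$ offsets has type $\mathsf G_l$.
\item Otherwise $l\geq2$, and the new margin is at most $H-t_l\leq x_l+m\Gamma\leq x_{l-1}$. The conditions now hold for $l-1$; attack at that level.
\end{itemize}
An attack starts at least one bin. Each bin that it starts gets a margin of at least $(H-m\Gamma)-(H-M)\geq\Gamma$.

\smallskip
\textbf{Sweeps.} The \emph{current group} is the last group containing a fresh bin. A \emph{tight sweep} repeatedly sends the offset $\beta_j$, where $j$ is the last fresh bin. A \emph{loose sweep} repeatedly sends $\beta_j-\Gamma$, where $j$ is the first fresh bin of the current group.

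Sweeps are used only when every counter $j$ satisfies $\beta_{j-1}-\Gamma\leq p_j\leq\beta_j$. So, while the algorithm stays in the current group, all new margins lie in $[0,\Gamma]$. In a loose sweep, the last bin to be started in each group gets the margin $\Gamma$.

Suppose that the algorithm leaves the current group, and let $l+1$ be the first index of that group. The new margin is at least $\Gamma-2A\geq\Gamma/2$ and at most $(m+1)\Gamma\leq x_l$. Fewer than $l$ of the bins $1,\dots,l$ are now fresh. The fresh bins of the current group have budget at most $p_{l+1}+A\leq p_l-s=\lambda_l$. The adversary then abandons the sweep and attacks at level $l$.

\smallskip
\textbf{The strategy.} There are three cases. In the last two, we describe the plays in which no attack is triggered.
\begin{enumerate}
\item \emph{The stray probe is in a bin $l\geq1$ that is not a partner.} Then $\beta_j\leq\lambda_l$ for all $j\geq l$. Attack at level $l$.
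\item \emph{The stray probe is in the partner of counter $j$.} Use a loose sweep. As $\beta_{j-1}-\Gamma\leq p_j-s$, the first $K-j+1$ offsets are at most $p_j-s$. The final offset is $\Gamma$, so the offsets have type $\mathsf S_j$.
\item \emph{The stray probe is in bin $0$.} Then $f_0\leq0$. Use a tight sweep.

If every offset $\beta_j$ goes to bin $j$, the final offset is $0$. The sequence then fits into the gaps given by $c^*$. Indeed, the item $h+\beta_j$ and the probes of bin $j$ total $h+b_j$, the extra space $s+1$ takes the stray probe, and the gap $h$ takes the final item.

Otherwise, the offset $\beta_j$ of some counter goes to its partner and leaves a margin of at least $\Gamma-A$. Continue with a loose sweep. The $K-j$ earlier offsets and the next one, $\beta_j-\Gamma$, are at most $p_j-s$. The final offset is $\Gamma$, so the offsets have type $\mathsf S_j$.
\end{enumerate}

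\textbf{Feasibility.} It remains to pack the sequences of types $\mathsf G_l$ and $\mathsf S_j$ obtained above. In each of them, just before the final item, the margins $f_1,\dots,f_K$ are nonnegative and at least two are at least $\Gamma/2$. (In case 2, recall that there are at least two groups.) Let $\Pi$ be the total size of the probes, and let $\zeta_1,\dots,\zeta_m\in[0,H]$ be the offsets. Summing the rooms gives
\[
\rho-\Pi-\sum_{r=1}^m\zeta_r\;=\;1+\sum_{j=0}^K f_j-\max_j f_j\;\geq\;\Gamma/2\;\geq\; mA.
\]
Round each offset up to the nearest element of $X$. This preserves the type and adds at most $mA$ in total. Then increase the largest entry until the sum is $\rho$, which adds at least $\Pi$. The resulting vector is in $\mathcal F$. Its gaps take the $m$ large items, and the largest gap also takes all the probes.
\end{proof}

\begin{lemma}\label{lem:alg}
$L(C_1)\leq T-\varepsilon$ and $V(C_2)\leq T-\varepsilon$.
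\end{lemma}

\begin{proof}
Say that a bin \emph{accepts} an item if placing the item there leaves room at least $\varepsilon$. The algorithm has two phases.

\smallskip
\textbf{First phase.} During this phase, $\delta\leq f_0\leq s$ and bins $1,\dots,K$ stay fresh. An item $y$ is handled by the first rule that applies.
\begin{enumerate}[(a)]
\item If bin $0$ does not accept $y$, end the phase and pass $y$ to the second phase.
\item If $|y-f_0|\geq\delta$, put $y$ in bin $0$. End the phase if now $f_0\leq-\delta$.
\item Otherwise put $y$ in a counter $j$, chosen as below. End the phase if now $\beta_j\leq p_j-\delta$.
\end{enumerate}
We choose the counters so that $\beta_j\geq p_j-s+\varepsilon$ always holds.

While $f_0>s-3\delta$, an item under rule (c) lies in $(s-4\delta,s+\delta)$. Give it the sign $+$ if $y\geq s+\frac12$, and the sign $-$ otherwise. Write $y=z^++d$ or $y=z^--d$ accordingly. Then
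\[
\tfrac12\leq d\leq5\delta=10mq^k.
\]
The lower bound holds for $C_1$ because $y$ is an integer, and for $C_2$ by the choice of the steps. Let $i\in\{1,\dots,k\}$ be largest with $d\geq q^{i-1}/2$, and use the counter $j$ labelled by $i$ and the sign of $y$. The deviations $d$ in this counter lie in $[q^{i-1}/2,\,10mq^i]$. The sum of $n_j$ or $n_j+1$ of them is thus at least $2mq^k=\delta$ and at most $50m^2q^{k+1}=s/2$.

Consequently, a counter of sign $+$ would have its budget in $[p_j-s/2,\,p_j-\delta]$ after $n_j$ items. A counter of sign $-$ would have it in $[p_j-s-1+\delta,\,p_j-s/2]$ after $n_j+1$ items. In both cases the phase ends by then, and the required bound holds.

Once $f_0\leq s-3\delta$, which then remains true, an item under rule (c) is smaller than $s-2\delta$. Use any counter $j$. Its budget was above $p_j-\delta$, so it stays above $p_j-s+\delta$.

From now on, $\beta_j$ denotes the budget at the end of the first phase. We have shown that
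\begin{equation}\label{eq:budgets}
\beta_1>\dots>\beta_K,\qquad \beta_j\geq\lambda_j+\varepsilon\ \text{ for all }j,\qquad \beta_j=p_j\ \text{ unless $j$ is a counter.}
\end{equation}

\textbf{Second phase.} If some started bin accepts the item, use such a bin with least room. Otherwise the item starts a fresh bin. Any fresh bin accepts it, since items have size at most $3h/2$. To choose one, list the $n$ fresh bins by increasing index, and let $\zeta$ be the offset of the item.
\begin{itemize}
\item If $\zeta\leq t_K$, the item is \emph{low}. Take the least $l$ with $\zeta\leq t_l$, and use the bin in position $\min(l,n)$ of the list.
\item Otherwise let $j$ be the last fresh bin. If $j$ is a counter, its partner is fresh and $\zeta\leq p_j-\varepsilon$, then \emph{divert} the item to the partner. In every other case use bin $j$.
\end{itemize}

\textbf{The structure of a failure.} Suppose that the algorithm fails. Then items $y_1,\dots,y_K$ have started bins $j_1,\dots,j_K$, in this order, and no bin accepts a further item $y_m$. Let $Y_0$ be the total size added to bin $0$ in both phases. For $1\leq r\leq K$, let $Y_r$ be the total size added to bin $j_r$ in the second phase, and put $Y_m=y_m$. No bin that was already started accepted $y_t$, so
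\[
Y_0+y_t>h\quad(1\leq t\leq m),\qquad Y_r+Y_t\geq Y_r+y_t>2h\quad(1\leq r<t\leq m).
\]
Thus any two or more of $Y_1,\dots,Y_m$ have average above $h$. Since $\sum_{r=0}^mY_r\leq mh+\rho\leq mh+\Lambda$, we obtain
\[
Y_0<\Lambda,\qquad h-\Lambda<y_r\leq Y_r<h+\Lambda\quad(1\leq r\leq m).
\]
This has two consequences.

First, every other item of the second phase is smaller than $2\Lambda$, and was accepted by all started bins. It therefore went to a started bin of smallest margin. After $y_1$ there are at least two started bins, so the largest margin never decreases. Write $y_r=h+\zeta_r$, and let $f$ be the margin of bin $0$ when $y_1$ arrives. Then
\begin{equation}\label{eq:pairs}
\zeta_t>f-\varepsilon\quad(1\leq t\leq m),\qquad \zeta_r+\zeta_t>\beta_{j_r}-\varepsilon\quad(1\leq r<t\leq m).
\end{equation}

Second, no two of the $y_r$ fit in one gap, because $2(h-\Lambda)>3h/2$. An offline packing of the whole input thus puts one of them in each gap left by the configuration. By Lemma~\ref{lem:config}(iii), the vector $(\zeta_1,\dots,\zeta_m)$ is dominated, up to order, by a member of $\mathcal F$. It therefore has a type. We exclude each type in turn.

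\smallskip
\textbf{Type $\mathsf G_l$.} Let $\zeta_r$ be the first offset that is at most $t_l$. By the definition of the type, there is $t>r$ with $\zeta_r+\zeta_t\leq x_l+t_l=\lambda_l$.

Each of $y_1,\dots,y_{r-1}$ removed from the list a bin in a position greater than $l$, or the last bin, or a partner whose position was then taken by its counter. Hence, when $y_r$ arrives, the bin $j$ in any position $i\leq\min(l,n)$ satisfies $\lambda_j=\lambda_i\geq\lambda_l$. The item $y_r$ goes to such a bin, so $\beta_{j_r}\geq\lambda_l+\varepsilon$ by (\ref{eq:budgets}). This contradicts (\ref{eq:pairs}).

\smallskip
\textbf{Types $\mathsf S_j$ and $\mathsf N$.} Let $\zeta_r\leq\Gamma$ be a smallest offset. A low item leaves a margin of at least $\lambda_K+\varepsilon-t_K=M+\varepsilon$, and a diverted item leaves a margin of at least $\Gamma+\varepsilon$. By (\ref{eq:pairs}), none of $y_1,\dots,y_{r-1}$ was low or diverted. They thus went to the bins $K,K-1,\dots$ in order. If $r\leq K$, then $y_r$ went to bin $1$, because $\zeta_r\leq t_1$.

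Name the offsets other than $\zeta_r$, in order of arrival, $\xi_K,\xi_{K-1},\dots,\xi_1$. We claim that
\begin{equation}\label{eq:xi}
\xi_i>\beta_i-\zeta_r-\varepsilon\ \text{ for every }i,\qquad \xi_i>p_i-\varepsilon\ \text{ for every counter }i.
\end{equation}
If $\xi_i$ came before $\zeta_r$, it went to bin $i$. The first inequality is then (\ref{eq:pairs}), and the second holds because the item was not diverted. If it came after, then $\xi_i>\beta_1-\zeta_r-\varepsilon$. This implies both inequalities, since $\beta_1\geq\beta_i$ and $\beta_1-\Gamma=p_2$.

Let $j$ be a counter. For $i<j$ we have $\beta_i-\zeta_r\geq p_{j-1}-\Gamma=p_j$. By (\ref{eq:xi}), the $j$ offsets $\xi_1,\dots,\xi_j$ all exceed $p_j-\varepsilon>p_j-s$. This excludes type $\mathsf S_j$.

Finally, assume type $\mathsf N$, so that $\zeta_r\leq0$. The size sent is at least $\sum_i(b_i-\beta_i)+(s-f)+mh+\zeta_r+\sum_i\xi_i$, and at most $mh+\rho$. Hence
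\begin{equation}\label{eq:volume}
(\zeta_r-f)+\sum_{i=1}^K(\xi_i-\beta_i)\leq1.
\end{equation}
Consider the rule that ended the first phase.
\begin{itemize}
\item Under rule (a), $f\geq\delta$. Then (\ref{eq:pairs}) gives $\zeta_r>0$.
\item Under rule (b), $f\leq-\delta$. By (\ref{eq:xi}), the left side of (\ref{eq:volume}) exceeds $\delta-(K-1)\zeta_r-K\varepsilon>1$.
\item Under rule (c), some counter has $\beta_j\leq p_j-\delta$, and so $\xi_j-\beta_j>\delta-\varepsilon$. Each of the other $K$ terms of (\ref{eq:volume}) exceeds $-\varepsilon$. The left side thus exceeds $\delta-m\varepsilon>1$.
\end{itemize}
Each case is a contradiction, so the algorithm never fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q=\lfloor\kappa' g^{1/(2k+1)}\rfloor$, where $\kappa'>0$ is a small constant. Since $\Lambda=O(q^{2k+1})$, Lemma~\ref{lem:config} applies to both choices of steps when $g$ is large. We have $\varepsilon=q^k=\Omega(g^{k/(2k+1)})$, and Lemmas~\ref{lem:adv} and~\ref{lem:alg} give the four inequalities.
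\end{proof}

To compare Theorem~\ref{thm:main} with the known speed of convergence, we check that this speed holds at every configuration. The proof adapts the simulation of \cite{LCB}, in which small items are used to catch up with a simulated algorithm. Replacing small items by artificial ones is also a device of \cite{MW}.

\begin{proposition}\label{prop:upper}
Every configuration $C$ satisfies $L(C)\leq V(C)\leq U(C)\leq L(C)+(m+1)\sqrt g+1$.
\end{proposition}

\begin{proof}
The first inequality is immediate. The second is the argument of \cite{Lie}. Take as the class of each real size and load its integer part, and follow an optimal strategy of the upper bound game. Do not record items of class $0$ that cause no overflow. The recorded play is legal, and each load is less than its class plus one.

For the third inequality, we play the upper bound game by simulating an optimal strategy $\mathcal A$ of the lower bound game from $C$. An item of class $y\geq\sqrt g$ is \emph{large}. We give $\mathcal A$ an item of size $y$ and copy its move. There are at most $m\sqrt g$ large items.

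Let $e_j$ be the increase of the class of bin $j$ due to the other, \emph{small}, items, minus the number of auxiliary unit items that $\mathcal A$ has put in bin $j$. When a small item arrives, give auxiliary unit items to $\mathcal A$ until some $e_j$ equals $-1$, and put the small item in that bin. The class increases by at least $1$ and at most $\sqrt g+1$, so $0\leq e_j\leq\sqrt g$ after every round. Each bin class therefore exceeds the simulated load by an amount in $[0,(m+1)\sqrt g]$.

The large items fit together with those of $C$, and unit items can fill any integer gap. The simulated input is thus legal as long as its total size is at most $mg$. If an item would exceed this total, shorten it, possibly to nothing, so that the total is exactly $mg$. Copy the move of $\mathcal A$ if there is one, and play arbitrarily from then on. Every bin class is at least the simulated load, and the classes sum to at most $mg+m-1$, so no excess is then greater than $m-1$. Adding one to the largest class gives the bound.
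\end{proof}

\begin{corollary}
Fix $m\geq5$ and let $k=\lfloor(m-1)/4\rfloor$. For each of the two methods, the largest error over all configurations is
\[
\Omega\big(g^{-\frac12-\frac1{4k+2}}\big)\qquad\text{and}\qquad O\big(g^{-\frac12}\big).
\]
Hence $1/2$ is the largest $\gamma$ such that this error is $O(g^{-\gamma})$ for every fixed $m$, however the constant is allowed to depend on $m$.
\end{corollary}

\noindent\textbf{Remark:} The errors do not come from an offline packing that only just fails. The proofs of Lemma~\ref{lem:config}(iii) and Lemma~\ref{lem:alg} still apply with $g+\varepsilon/3$ and $h+\varepsilon/3$ in place of $g$ and $h$, for the same configurations. The algorithm then overestimates each room by at most $2\varepsilon/3$. It thus keeps all loads at most $T-\varepsilon/3$, even when the offline bins are enlarged by $\varepsilon/3$. Note also that the adversary from $C_1$ uses only half-integers, so merely doubling the granularity changes the computed value by at least $\varepsilon$. The constants in the construction are very small, and it says nothing about the granularities reached by current searches.

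\section{Conclusion}

Rounding errors and overflows can both accumulate in the finite games for online bin stretching. Five bins suffice to rule out an accuracy of order $1/g$ over all configurations, and no exponent above $1/2$ holds over all configurations for every fixed number of bins. The examples depend on $g$, and we do not claim that they arise under optimal play from empty bins. The bounds on $v^*$ itself may therefore converge faster. A proof of a better exponent, valid for all $m$, would have to use a property of play from empty bins that general configurations lack. It would also be interesting to find the exact exponent for a given $m$, in particular for three and four bins.

\end{document}
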